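\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Sturm Theorem for Controlled Jump Diffusions]
{A Sturm Theorem for Controlled Jump Diffusions with Singular Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

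\begin{abstract}
We count the switching points of optimal bang-bang policies for a scalar, uniformly elliptic diffusion with additive L\'evy jumps and a measurable controlled drift. The criterion is a discounted running cost of the state, under growth and moment conditions that make it finite. Suppose that the cost is $n$-convex with $n\ge2$, for instance a monic polynomial of degree $n$, and that both tails of the L\'evy measure are $n$-monotone. We prove that, whatever the drift, some optimal policy has at most $n-1$ switching points. The condition on the jumps is necessary for every $n$: if it fails, then already for constant volatility some bounded piecewise Lipschitz drift and some polynomial of degree $n$ force $n+1$ switching points. Among L\'evy measures with all moments, this characterises the completely monotone ones. The main tool is a maximum principle of higher order, in which the generator is tested against a divided difference at critical points. As an application, we characterise the optimal premium rule of an insurer with threshold dividends and capital injections, an exponential horizon and a nonincreasing claim density, without a diffusion approximation. In the same model, the underlying oscillation theorem can fail for a deterministic horizon.
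\end{abstract}

\maketitle

\section{Introduction}

Many problems in insurance, inventory management and engineering ask how to keep a randomly perturbed quantity near a target by acting on its drift. A basic scalar model is
\begin{equation}\label{state}
\mathrm dX_t=b(X_t,\alpha_t)\dd t+\sigma(X_t)\dd B_t+\mathrm dL_t,\qquad X_0=x,
\end{equation}
where $B$ is a Brownian motion and $L$ is a pure-jump L\'evy process with L\'evy measure $\nu$. The control $\alpha$ is chosen to minimise
\begin{equation}\label{cost}
J(x,\alpha)=\E\Big[\int_0^\infty e^{-rt}f(X_t)\dd t\Big].
\end{equation}
Minimising the Hamiltonian gives a bang-bang rule: use the smallest available drift where the value function increases, and the largest where it decreases. This does not say how many such regions there are. A bound on their number is what reduces the problem to finding finitely many levels.

Without jumps the question is classical. Explicit bang-bang laws go back to Bene\v s \cite{Benes}, Ikeda and Watanabe \cite{IW}, and Bene\v s, Shepp and Witsenhausen \cite{BSW}. For a general drift one can use Sturm's oscillation theory, since the resolvent of a one-dimensional diffusion is variation diminishing \cite{Karlin}. The total positivity behind this fact is tied to continuity of paths \cite{KM}, so the method does not extend to jump processes.

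With jumps, most results concern constant coefficients and a single threshold. For convex costs, Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} and Noba, P\'erez and Yamazaki \cite{NPY} prove that a threshold policy is optimal. They need no assumption on the shape of $\nu$, and their value function is convex. The shape does matter in the dividend problem with ruin, as Azcue and Muler \cite{AM} showed. Sufficient conditions there are complete monotonicity of the jump density \cite{Loeffen,KLP} and, for unbounded dividend rates, log-convexity of the tail \cite{LR}. Sufficient conditions for dividend barriers with state-dependent coefficients are given in \cite{AR,MP}. Outside control theory, sign changes in nonlocal problems have been counted by Kwa\'snicki \cite{Kw} for infinitely divisible densities, and by Frank and Lenzmann \cite{FL} for second eigenfunctions of fractional Schr\"odinger operators.

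Our starting point is the work of Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS}. They study the maximum principle for jump diffusions whose drift is discontinuous at prescribed safety levels. In such a model the Hamiltonian is not convex in the state, and the practical difficulty is to find the sign of the adjoint process. In their insurance example they overcome it by replacing the claims with a Brownian motion and using a reflection symmetry. This raises the question we answer here: which jump laws keep the optimal policy simple, whatever singular drift is present?

For the criterion \eqref{cost} the answer is exact at every order $n\ge2$. Under ellipticity, growth and moment assumptions, the following statements are equivalent (Theorems \ref{thm:policy} and \ref{thm:converse}):
\begin{itemize}
\item for every volatility, every drift and every $n$-convex cost, some optimal policy has at most $n-1$ switching points;
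\item both tails of $\nu$ are $n$-monotone.
\end{itemize}
The drift is only measurable in the state, and the control may multiply its discontinuous part. The jumps may be two-sided, asymmetric and of infinite variation. For $n=2$ the condition says that $\nu$ has a density which is nonincreasing in $|z|$ on each half-line. Imposed for all $n$, it is complete monotonicity. To our knowledge, neither the bound nor its converse appears in the literature.

The proof rests on one inequality. Let $\cL$ be the generator of the state. The usual maximum principle says that $\cL v(z_0)\ge0$ if $v'$ has the sign of $x-z_0$. We show that if the tails are $n$-monotone and $v'$ has the sign of $(x-z_0)\cdots(x-z_n)$, then the divided difference of $(\cL-r)v$ at $z_0,\dots,z_n$ is nonnegative. The drift drops out because $v'$ vanishes at the nodes. A deformation to constant coefficients, in the spirit of Caffarelli and Friedman \cite{CF}, turns this inequality into an oscillation theorem for the resolvent.

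The criterion \eqref{cost} corresponds to an exponential horizon, whereas \cite{KBMS} uses a deterministic one. The difference is essential: Proposition \ref{prop:fixed} shows that the oscillation theorem can fail for the fixed-horizon problem of \cite{KBMS}, even with exponential claims.

Section \ref{sec:prel} presents the example, the general problem and the analytic facts we need. Section \ref{sec:main} states and proves the main results, and Section \ref{sec:appl} returns to the insurer. The preliminary results are proved in the appendix.

\section{A motivating example and preliminary results}\label{sec:prel}

\subsection{Motivating example and problem formulation}

\subsubsection{Motivating example}
With constant parameters, the surplus model of \cite[Problem 4.1]{KBMS} is
\begin{equation}\label{surplus}
\mathrm dX_t=-\big\{\delta X_t+c+\alpha_t-\beta\sgn(X_t)\one_{\{|X_t|>H\}}\big\}\dd t+\sigma\dd B_t-\mathrm dS_t .
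\end{equation}
Here $\sigma,H>0$, the premium adjustment $\alpha_t$ lies in $[-\bar a,\bar a]$ with $\bar a>0$, and $S$ is a compound Poisson process with rate $\lambda$ and positive claims $C_1,C_2,\dots$. The term containing $\beta$ describes payments made outside the corridor $[-H,H]$. If $c=0$ and $S$ is replaced by a Brownian motion, the rule $\bar a\sgn(X_t)$ minimises $\E[X_T^2]$; see \cite[Section 4]{KBMS}. Actual claims destroy both the symmetry and the path continuity used in that proof.

We keep the claims and evaluate the surplus at an independent exponential time $\tau$ of rate $r$. Since $\E[X_\tau^2]=r\,\E\int_0^\infty e^{-rt}X_t^2\dd t$, this is a problem of the form \eqref{state}--\eqref{cost}.

\subsubsection{General problem formulation}
We work on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Poisson random measure with intensity $\nu(\mathrm dz)\dd t$ and compensated version $\tilde N$. We take $L_t=\int_0^t\int z\,\tilde N(\mathrm dz,\mathrm ds)$; a nonzero mean can be absorbed into the drift. Write $\jx=(1+x^2)^{1/2}$ and $\|g\|_k=\operatorname{ess\,sup}_x\jx^{-k}|g(x)|$.

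\begin{assum}\label{ass:lin}
The constants satisfy $r>0$, $2\le m<p$, $K\ge1$ and $0\le\kappa<r/p$. Moreover $\int(z^2\vee|z|^p)\,\nu(\mathrm dz)<\infty$, and $\sigma$ is a Borel function with $K^{-1}\le\sigma\le K$. By a \emph{drift} we mean a Borel function $\mu$ such that
\begin{equation}\label{growth}
|\mu(x)|\le K(1+|x|),\qquad x\mu(x)\le\kappa x^2+K,\qquad x\in\R .
\end{equation}
\end{assum}

Every bounded Borel function is a drift for suitable $K$ and $\kappa$. For the control problem we add the following.

\begin{assum}\label{ass:con}
The function $\sigma$ is Lipschitz, and $f$ is continuous with $\|f\|_m<\infty$. The action set $\A$ is a compact metric space. The function $b(x,a)$ is Borel in $x$ and continuous in $a$, and $b(\cdot,a)$ satisfies \eqref{growth} for every $a\in\A$.
\end{assum}

An \emph{admissible control} is a progressive $\A$-valued process $\alpha$ together with an adapted solution $X$ of \eqref{state}.

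\begin{prob}\label{pb}
Find an admissible control attaining $V(x):=\inf_\alpha J(x,\alpha)$.
\end{prob}

By measurable selection we can fix Borel maps $a_\downarrow,a_\uparrow:\R\to\A$ which minimise and maximise $b(x,\cdot)$, respectively.

\begin{defi}
A Borel map $\hat a:\R\to\A$ is a \emph{bang-bang feedback with at most $k$ switching points} if at most $k$ points divide $\R$ into open intervals, on each of which $\hat a=a_\downarrow$ throughout or $\hat a=a_\uparrow$ throughout. A feedback is \emph{optimal} if $\alpha_t=\hat a(X_t)$ solves Problem \ref{pb} for every $x$.
\end{defi}

\subsection{The resolvent and the Bellman equation}
Let $\cW$ be the set of $v\in W^{2,\infty}_{\rm loc}(\R)$ with $\|v\|_m<\infty$. For $v\in\cW$ put
\[
\cJ v(x)=\int\big(v(x+z)-v(x)-zv'(x)\big)\nu(\mathrm dz),\qquad
\cL^\mu v=\tfrac12\sigma^2v''+\mu v'+\cJ v .
\]
The next two results are of a standard kind. They are proved in Appendix \ref{app} in the form we use.

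\begin{lemm}\label{lem:res}
Let Assumption \ref{ass:lin} hold and let $\mu$ be a drift.
\begin{itemize}
\item[(i)] If $v\in\cW$ and $(r-\cL^\mu)v\le0$ a.e., then $v\le0$.
\item[(ii)] If $\|g\|_m<\infty$, there is a unique $v=R^\mu g\in\cW$ with $(r-\cL^\mu)v=g$ a.e. It satisfies
\[
\|v\|_m+\|v'\|_{m+1}+\|v''\|_{m+2}\le C\|g\|_m,
\]
where $C$ depends only on $\nu$ and the constants in Assumption \ref{ass:lin}.
\item[(iii)] Suppose that $(\sigma_j,\mu_j,g_j)\to(\sigma,\mu,g)$ a.e., with common constants $K,\kappa$ and with $\sup_j\|g_j\|_m<\infty$. Then the corresponding solutions converge to $R^\mu g$ in $C^1_{\rm loc}$.
\item[(iv)] If $\sigma^2-1$, $\mu$ and $g$ belong to $C_c^\infty$, then $R^\mu g$ is smooth, and it is bounded together with all its derivatives. Each bound depends only on $r,\nu,K$ and on the supremum norms of $\sigma^2,\mu,g$ and finitely many of their derivatives.
\end{itemize}
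\end{lemm}

\begin{prop}\label{prop:hjb}
Let Assumptions \ref{ass:lin} and \ref{ass:con} hold. For every Borel feedback $\hat a$, the closed-loop equation has a unique strong solution, and its cost is $R^\mu f$ with $\mu=b(\cdot,\hat a(\cdot))$. The value function is the unique solution in $\cW$ of
\begin{equation}\label{hjb}
rV=\cL^0V+\min_{a\in\A}\{b(\cdot,a)V'\}+f\quad\text{a.e.}
\end{equation}
Every admissible state process spends zero time in Lebesgue null sets, and
\begin{equation}\label{gap}
J(x,\alpha)-V(x)=\E\int_0^\infty e^{-rt}\Big(b(X_t,\alpha_t)V'(X_t)-\min_{a\in\A}\{b(X_t,a)V'(X_t)\}\Big)\dd t .
\end{equation}
\end{prop}

\section{The number of switching points}\label{sec:main}

\subsection{Main results}
For distinct nodes $Z=(z_0,\dots,z_k)$ let $\omega_Z(x)=\prod_i(x-z_i)$. The divided difference of order $k$ is
\begin{equation}\label{dd}
[Z]g=[z_0,\dots,z_k]g=\sum_{i=0}^k\frac{g(z_i)}{\omega_Z'(z_i)} .
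\end{equation}
We use the following facts; see \cite{deBoor}. The number $[Z]g$ is the coefficient of $x^k$ in the Lagrange interpolant of $g$ at $Z$. For $g\in C^k$ it extends to repeated nodes, is jointly continuous in $(Z,g)\in\R^{k+1}\times C^k_{\rm loc}$, and equals $g^{(k)}(\zeta)/k!$ for some $\zeta$ in the convex hull of the nodes. Leibniz's rule reads
\begin{equation}\label{leib}
[z_0,\dots,z_k](g_1g_2)=\sum_{i=0}^k[z_0,\dots,z_i]g_1\;[z_i,\dots,z_k]g_2 .
\end{equation}

\begin{defi}
A continuous function $f$ on $\R$ is \emph{$n$-convex} if its divided differences of order $n$ are nonnegative. A function $\phi$ on $(0,\infty)$ is \emph{$n$-monotone} if $(-1)^k[t_0,\dots,t_k]\phi\ge0$ for $0\le k\le n$ and all distinct positive nodes. We write $\nu\in\mathcal M_n$ if both tails
\[
\bar\nu_+(t)=\nu\big((t,\infty)\big),\qquad\bar\nu_-(t)=\nu\big((-\infty,-t)\big),\qquad t>0,
\]
are $n$-monotone.
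\end{defi}

Thus $2$-convex means convex. For smooth functions the two conditions are $f^{(n)}\ge0$ and $(-1)^k\phi^{(k)}\ge0$ for $k\le n$. Multiply monotone functions were studied by Williamson \cite{Will}. We say that a function has at least $k$ sign changes if it takes strictly alternating signs at $k+1$ ordered points.

The first theorem concerns the linear equation, with measurable volatility and drift.

\begin{thm}[Oscillation theorem]\label{thm:osc}
Let Assumption \ref{ass:lin} hold, let $2\le n\le m$, and suppose that $\nu\in\mathcal M_n$. Let $\mu$ be a drift, let $f$ be $n$-convex with $\|f\|_m<\infty$, and set $v=R^\mu f$. Then
\begin{equation}\label{osc}
\max_{1\le i\le n}(-1)^{n-i}v'(x_i)\ge0\qquad\text{whenever }x_1<\dots<x_n .
\end{equation}
In particular, $v'$ has at most $n-1$ sign changes. If $f\in C^n$ and $f^{(n)}>0$, then \eqref{osc} is strict, and $v'$ has at most $n-1$ zeros.
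\end{thm}

\begin{thm}[Optimal policies]\label{thm:policy}
Let Assumptions \ref{ass:lin} and \ref{ass:con} hold, let $2\le n\le m$, and suppose that $\nu\in\mathcal M_n$.
\begin{itemize}
\item[(i)] If $f$ or $-f$ is $n$-convex, then Problem \ref{pb} has an optimal bang-bang feedback with at most $n-1$ switching points.
\item[(ii)] If $f\in C^n$ and $f^{(n)}>0$, then the optimal state process is unique.
\item[(iii)] Let $f$ be as in {\rm(ii)} and let $\xi_1<\dots<\xi_{n-1}$. Consider the feedback equal to $a_\downarrow$ where $\prod_i(x-\xi_i)>0$ and to $a_\uparrow$ elsewhere. If its cost $v$ satisfies $v'(\xi_i)=0$ for every $i$, then it is optimal.
\end{itemize}
\end{thm}

\begin{thm}[Necessity]\label{thm:converse}
Let $n\ge2$, let $r,\sigma,\bar a$ be positive constants, and let $\int(z^2\vee|z|^p)\,\nu(\mathrm dz)<\infty$ for some $p>n$. Suppose that $\nu\notin\mathcal M_n$. Then there are a bounded piecewise Lipschitz function $b_0$, a monic polynomial $f$ of degree $n$, and points $z_0<\dots<z_n$ with the following property. For $b(x,a)=b_0(x)-a$ and $\A=[-\bar a,\bar a]$, the feedback
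\[
\hat a(x)=\bar a\sgn\prod_{i=0}^n(x-z_i)
\]
is optimal, and any feedback that attains $V(x)$ for even one $x$ equals $\hat a$ almost everywhere. Thus $n+1$ switching points are needed.
\end{thm}

\begin{cor}\label{cor:cm}
Let $r,\sigma$ be positive constants, and let $\int|z|^k\nu(\mathrm dz)<\infty$ for all $k\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] On each half-line, $\nu$ has a density that is completely monotone in $|z|$.
\item[(b)] For every action set and bounded $b$ as in Assumption \ref{ass:con}, and every polynomial $f$ of degree at least two, some optimal bang-bang feedback has fewer than $\deg f$ switching points.
\end{itemize}
\end{cor}

\begin{remark}
The classes $\mathcal M_n$ decrease strictly, since $(1-t)_+^{n-1}$ is $n$-monotone but not $(n+1)$-monotone. Mixtures of exponential laws and tempered stable measures belong to every $\mathcal M_n$. Centred Gaussian jumps belong to $\mathcal M_2\setminus\mathcal M_3$. For them, convex costs always admit a single threshold, while some quartic cost and some drift require five. Gamma jumps with shape parameter greater than one are not in $\mathcal M_2$.
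\end{remark}

\begin{remark}
The bound $n-1$ is attained for every $\nu$ allowed in Theorem \ref{thm:policy}. Take $\sigma$ constant and a polynomial $V$ with $V'=\frac nr\prod_{i=1}^{n-1}(x-\xi_i)$, where the $\xi_i$ are distinct. Then $V$ solves \eqref{hjb} for the monic polynomial $f=(r-\cL^0)V$ and $b(x,a)=\bar a\sgn V'(x)-a$, $|a|\le\bar a$.
\end{remark}

\textbf{Proof strategy.} The proof of Theorem \ref{thm:osc} has three steps.
\begin{enumerate}
\item For smooth data, we deform the operator into one with constant coefficients, for which the result is immediate. A new sign change could only arise from a multiple zero of $v'$, and the lemma below excludes this once the count would exceed $n-1$.
\item We pass to measurable data by approximation.
\item We obtain strictness by perturbing the cost.
\end{enumerate}
Theorem \ref{thm:policy} follows by freezing the optimal drift. For Theorem \ref{thm:converse} we construct a function that violates the lemma, and then a problem of which it is the value function.

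\begin{lemm}[Maximum principle of order $n$]\label{lem:max}
Let Assumption \ref{ass:lin} hold, let $2\le n\le m$ and $\nu\in\mathcal M_n$, and let $\sigma$ and $\mu$ be smooth. Let $v$ be smooth with $\|v^{(k)}\|_{n-1}<\infty$ for all $k\ge1$. Suppose that
\[
v'(x)=h(x)\prod_{i=0}^n(x-z_i),
\]
where $h\ge0$ is smooth and the real nodes $z_i$ need not be distinct. Then
\[
[z_0,\dots,z_n](\cL^\mu-r)v\ge0 .
\]
\end{lemm}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
\emph{Step 1: smooth data.} Assume that $\sigma^2-1,\mu\in C_c^\infty$, and that $f^{(n)}=\varepsilon+\psi$ with $\varepsilon>0$ and $0\le\psi\in C_c^\infty$. For $\theta\in[0,1]$ put
\[
\mathcal G_0=\tfrac12\partial_x^2+\cJ,\qquad\mathcal G_\theta=(1-\theta)\mathcal G_0+\theta\cL^\mu .
\]
These operators satisfy Assumption \ref{ass:lin} with common constants. Let $v_\theta\in\cW$ solve $(r-\mathcal G_\theta)v_\theta=f$.

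Let $\tau$ be an independent exponential time of rate $r$. The operator $\mathcal G_0$ generates $B+L$ and commutes with translations. Dynkin's formula and uniqueness therefore give
\[
v_0(x)=r^{-1}\E\big[f(x+B_\tau+L_\tau)\big].
\]
Hence $v_0$ is smooth, $\|v_0^{(k)}\|_{n-1}<\infty$ for $k\ge1$, and $v_0^{(n)}\ge\varepsilon/r$. By Rolle's theorem, $v_0'$ has at most $n-1$ zeros. Since $n\ge2$, we also have $v_0'(x)\to\infty$ and $(-1)^{n-1}v_0'(-x)\to\infty$ as $x\to\infty$.

The difference $w_\theta=v_\theta-v_0$ solves
\[
(r-\mathcal G_\theta)w_\theta=\theta\big(\tfrac12(\sigma^2-1)v_0''+\mu v_0'\big)\in C_c^\infty .
\]
By Lemma \ref{lem:res}(iv), every derivative of $w_\theta$ is bounded uniformly in $\theta$. Thus $v_\theta$ satisfies the growth hypothesis of Lemma \ref{lem:max}. Together with Lemma \ref{lem:res}(iii), these bounds show that $\theta\mapsto v_\theta$ is continuous in $C^k_{\rm loc}$ for every $k$. They also give a number $x_*>0$, independent of $\theta$, such that
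\begin{equation}\label{ends}
v_\theta'(x)>0\quad\text{and}\quad(-1)^{n-1}v_\theta'(-x)>0\qquad\text{for }x\ge x_* .
\end{equation}

Let $\Theta$ be the set of $\theta$ for which $v_\theta'$ has at most $n-1$ sign changes. It contains $0$. It is closed, because strict alternation at finitely many points persists under small perturbations. We show that it is open in $[0,1]$.

Let $\theta\in\Theta$, and let $s\le n-1$ be the number of sign changes of $v_\theta'$. By \eqref{ends}, $s\equiv n-1\pmod 2$. Choosing one zero at each sign change, we can write
\[
v_\theta'=Qh,
\]
where $Q$ is a monic polynomial of degree $s$ with real roots and $h\ge0$ is smooth. If $h(y)=0$, then $h=(x-y)^2h_1$ with $h_1\ge0$ smooth, and we move the square into $Q$. We repeat this as long as the remaining factor has a zero.

Each step raises $\deg Q$ by two. If the degree reached $n+1$, then Lemma \ref{lem:max}, applied to $\mathcal G_\theta$ at the roots $Z$ of $Q$, would give
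\[
0\le[Z](\mathcal G_\theta-r)v_\theta=-[Z]f\le-\varepsilon/n! ,
\]
which is impossible. The procedure therefore stops with $h>0$ and $\deg Q\le n-1$. In other words, $v_\theta'$ has at most $n-1$ zeros \emph{counted with multiplicity}.

Around each zero, of multiplicity $k$ say, choose a small closed interval on which $v_\theta^{(k+1)}$ does not vanish. For $\theta'$ near $\theta$, the function $v_{\theta'}^{(k+1)}$ does not vanish there either, so $v_{\theta'}'$ has at most $k$ zeros in that interval. By \eqref{ends} and uniform convergence on $[-x_*,x_*]$, it has no zeros outside these intervals. Thus $\theta'\in\Theta$.

It follows that $\Theta=[0,1]$. If \eqref{osc} failed for $v=v_1$, then $v'$ would alternate at $x_1,\dots,x_n$ with $v'(x_n)<0$. Adding a point to the right of $x_n\vee x_*$ would give $n$ sign changes. This proves \eqref{osc} for smooth data.

\emph{Step 2: general data.} Property \eqref{osc} is preserved under pointwise convergence of $v'$. It therefore suffices to approximate the data as in Lemma \ref{lem:res}(iii). Let $\varphi_j$ be standard mollifiers, and let $\chi_j\in C_c^\infty$ take values in $[0,1]$ and equal one on $[-j,j]$. Set
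\[
\sigma_j=1-\chi_j+\chi_j(\sigma*\varphi_j),\qquad\mu_j=\chi_j(\mu*\varphi_j).
\]
These converge a.e. to $\sigma$ and $\mu$. They satisfy Assumption \ref{ass:lin} uniformly in $j$, once $\kappa$ is increased slightly and $K$ is enlarged.

Mollification preserves $n$-convexity and keeps $\|f\|_m$ bounded, so we may take $f$ smooth. Let $P$ be its Taylor polynomial of degree $n-1$ at zero, and put
\[
f_j(x)=P(x)+\int_0^x\frac{(x-y)^{n-1}}{(n-1)!}\Big(\chi_j(y)f^{(n)}(y)+\frac1j\Big)\dd y .
\]
Then $f_j\to f$ pointwise. Since $f^{(n)}\ge0$, we have $|f_j|\le|P|+|f-P|+|x|^n$. Step 1 applies to $(\sigma_j,\mu_j,f_j)$, and \eqref{osc} follows in the limit. If $v'$ alternated at $n+1$ points, then either the first $n$ or the last $n$ of them would violate \eqref{osc}.

\emph{Step 3: strictness.} Let $f\in C^n$ with $f^{(n)}>0$, and suppose that $(-1)^{n-i}v'(x_i)\le0$ for all $i$. Choose $\phi\in C_c^\infty$ with $(-1)^{n-i}\phi'(x_i)<0$ for all $i$. The function $g=(r-\cL^\mu)\phi$ is bounded, and $\phi=R^\mu g$. Approximate $g$ boundedly and a.e. by test functions. Lemma \ref{lem:res}(iii) then gives $\psi\in C_c^\infty$ with $(-1)^{n-i}(R^\mu\psi)'(x_i)<0$ for all $i$. For small $\varepsilon>0$ the function $f+\varepsilon\psi$ is $n$-convex, yet $R^\mu(f+\varepsilon\psi)$ violates \eqref{osc}. Hence \eqref{osc} is strict, which also excludes $n$ distinct zeros.
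\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:policy}]
Let $\hat\mu(x)=b(x,a_\downarrow(x))$ where $V'(x)>0$, and $\hat\mu(x)=b(x,a_\uparrow(x))$ elsewhere. This is a drift, and \eqref{hjb} says that $V=R^{\hat\mu}f$.

(i) Theorem \ref{thm:osc}, applied to $f$ or $-f$, shows that $V'$ has at most $n-1$ sign changes. So at most $n-1$ points divide $\R$ into intervals on each of which $V'\ge0$ or $V'\le0$. Use $a_\downarrow$ on intervals of the first kind and $a_\uparrow$ on the others. The integrand in \eqref{gap} then vanishes a.e.

(ii) Here $V'$ has finitely many zeros. By \eqref{gap}, an optimal control satisfies $b(X_t,\alpha_t)=\hat\mu(X_t)$, $\PP\otimes\mathrm dt$-a.e. Hence $X$ is the unique solution of the closed-loop equation with drift $\hat\mu$.

(iii) By Proposition \ref{prop:hjb}, $v=R^\mu f$ for the drift $\mu$ of the given feedback. Let $x\notin\{\xi_1,\dots,\xi_{n-1}\}$, and apply the strict form of \eqref{osc} to the points $x,\xi_1,\dots,\xi_{n-1}$ in increasing order. This gives $v'(x)\prod_i(x-\xi_i)>0$. Thus $v$ solves \eqref{hjb}, and $v=V$.
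\end{proof}

In the remaining proofs we use the following consequence of Fubini's theorem. If $v$ is smooth, $\|v'\|_{n-1}<\infty$ and $v'(x)=0$, then
\begin{equation}\label{tails}
\cJ v(x)=\int_x^\infty v'(y)\,\bar\nu_+(y-x)\dd y-\int_{-\infty}^xv'(y)\,\bar\nu_-(x-y)\dd y .
\end{equation}
The integrals converge absolutely, even for jumps of infinite variation, because $|v'(y)|\le C|y-x|$ near $x$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
\emph{Step 1: locating the defect.} Let $\bar\nu$ be a tail that is not $n$-monotone. For $0\le\varphi\in C_c^\infty(0,\infty)$ put
\[
G_\varphi(t)=\int\varphi(y)\,\bar\nu(t+y)\dd y .
\]
This function is smooth and bounded on a neighbourhood of $[0,\infty)$. We claim that
\begin{equation}\label{defect}
(-1)^nG_\varphi^{(n)}(0)<0\quad\text{for some }\varphi .
\end{equation}
Otherwise, translating $\varphi$ shows that $(-1)^nG_\varphi^{(n)}\ge0$ on $[0,\infty)$ for every $\varphi$. If $k\ge2$ and $(-1)^kG_\varphi^{(k)}\ge0$, then $(-1)^{k-1}G_\varphi^{(k-1)}$ is nonincreasing. It cannot take a negative value, since $G_\varphi$ is bounded. By downward induction, $G_\varphi$ is $n$-monotone. Letting $\varphi$ concentrate at $0+$ and using the right-continuity of $\bar\nu$, we find that $\bar\nu$ is $n$-monotone. This contradiction proves \eqref{defect}.

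Fix such a $\varphi$, extend it by zero, and define
\[
U(x)=\int_0^x\varphi(y)\dd y\quad\text{if }\bar\nu=\bar\nu_+,\qquad
U(x)=(-1)^n\int_0^{-x}\varphi(y)\dd y\quad\text{if }\bar\nu=\bar\nu_- .
\]
Near zero, $U$ vanishes, and \eqref{tails} shows that $\cJ U(x)$ equals $G_\varphi(-x)$ or $(-1)^nG_\varphi(x)$, respectively. In both cases $(\cJ U)^{(n)}(0)<0$. We can therefore choose nodes $z_0<\dots<z_n$, in an interval around zero on which $U=0$, such that
\begin{equation}\label{Upos}
[Z](r-\cL^0)U=-[Z]\cJ U>0 .
\end{equation}
Write $\omega=\omega_Z$. By construction, $U'/\omega$ is smooth, nonnegative and compactly supported.

\emph{Step 2: the value function and the cost.} For $M\ge1$ put
\[
W_M(x)=\frac nr\int_0^x\frac{\omega(y)}{M^2+y^2}\dd y .
\]
As $M\to\infty$, $W_M\to0$ in $C^2_{\rm loc}$, while $\|W_M\|_n$ stays bounded. By dominated convergence, $[Z](r-\cL^0)W_M\to0$. Fix $M$ for which this number is less than one. By \eqref{Upos} there is $A>0$ such that $v=W_M+AU$ satisfies
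\[
[Z](r-\cL^0)v=1 .
\]
Let $f$ be the Lagrange interpolant of $(r-\cL^0)v$ at $Z$. It is a monic polynomial of degree $n$.

\emph{Step 3: the drift.} We have $v'=\omega h$ with $h$ smooth and strictly positive, and $(r-\cL^0)v-f$ vanishes on $Z$. Hence
\[
\mu=\frac{(r-\cL^0)v-f}{v'}
\]
is smooth. As $|x|\to\infty$, we have $v'=\frac nrx^{n-1}+O(|x|^{n-2})$ and $v^{(k)}=O(|x|^{n-2})$ for $k\ge2$. By Taylor's formula and the moment assumption, $\cL^0v$ and $(\cL^0v)'$ are $O(|x|^{n-2})$. The leading terms of $rv$ and $f$ cancel, so the numerator of $\mu$ is $O(|x|^{n-1})$ and its derivative is $O(|x|^{n-2})$. Thus $\mu$ is bounded and Lipschitz.

Set $b_0=\mu+\bar a\sgn\omega$. Since $\sgn v'=\sgn\omega$,
\[
\min_{|a|\le\bar a}(b_0-a)v'=\mu v'=(r-\cL^0)v-f .
\]
So $v$ solves \eqref{hjb}, and Proposition \ref{prop:hjb} with $m=n$ gives $v=V$. By \eqref{gap}, a control is optimal exactly when $\alpha_t=\bar a\sgn\omega(X_t)$, $\PP\otimes\mathrm dt$-a.e. The state then has the bounded drift $\mu$. By Girsanov's theorem, for $t>0$ the law of $X_t$ is equivalent to that of $x+\sigma B_t+L_t$, and hence to Lebesgue measure. This determines an optimal feedback almost everywhere.
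\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cm}]
A function is $n$-monotone for all $n$ exactly when it is completely monotone \cite{Will}. So (a) says that $\nu\in\bigcap_n\mathcal M_n$. Now apply Theorems \ref{thm:policy}(i) and \ref{thm:converse}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Suppose first that $z_0<\dots<z_n$, and write $\omega=\omega_Z$.

\emph{The local terms.} We have $v'(z_i)=0$ and $v''(z_i)=\omega'(z_i)h(z_i)$. By \eqref{dd},
\begin{equation}\label{local}
[Z]\big(\tfrac12\sigma^2v''+\mu v'\big)=\tfrac12\sum_{i=0}^n\sigma^2(z_i)h(z_i)\ge0 .
\end{equation}

\emph{The jump term.} By \eqref{tails},
\[
[Z]\cJ v=\int_\R h(y)\,\omega(y)\big(D_+(y)-D_-(y)\big)\dd y,
\]
where
\[
D_+(y)=\sum_{z_i<y}\frac{\bar\nu_+(y-z_i)}{\omega'(z_i)},\qquad
D_-(y)=\sum_{z_i>y}\frac{\bar\nu_-(z_i-y)}{\omega'(z_i)} .
\]
Put $z_{-1}=-\infty$ and $z_{n+1}=\infty$, and let $z_j<y<z_{j+1}$. The sign of $\omega(y)$ is $(-1)^{n-j}$. Split the product $\omega'(z_i)$ according to the nodes on either side of $y$. This turns each partial sum into a divided difference:
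\begin{align*}
D_+(y)&=(-1)^{n-j}\,[z_0,\dots,z_j]\Big(\bar\nu_+(y-\cdot)\prod_{k>j}\frac1{z_k-\cdot}\Big),\\
D_-(y)&=[z_{j+1},\dots,z_n]\Big(\bar\nu_-(\cdot-y)\prod_{k\le j}\frac1{\cdot-z_k}\Big).
\end{align*}
A divided difference with no nodes is read as zero.

In the first line, every factor has nonnegative divided differences of orders $0,\dots,n$ on $(-\infty,y)$. By \eqref{leib} so does the product, and therefore $\omega(y)D_+(y)\ge0$.

In the second line, the divided differences of order $l\le n$ of every factor on $(y,\infty)$ become nonnegative after multiplication by $(-1)^l$. By \eqref{leib} the same holds for the product. The order here is $n-j-1$, so $\omega(y)D_-(y)\le0$. Consequently
\begin{equation}\label{jump}
[Z]\cJ v\ge0 .
\end{equation}

\emph{The discount term.} Since $[Z]$ annihilates constants, we may replace $v(z_i)$ by $\int_{z_0}^{z_i}v'$. This gives
\begin{equation}\label{disc}
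[Z]v=\int_{z_0}^{z_n}h(y)\,\omega(y)\sum_{z_i>y}\frac1{\omega'(z_i)}\dd y\le0,
\end{equation}
because the sum is $D_-(y)$ with $\bar\nu_-$ replaced by the $n$-monotone function $1$. Together, \eqref{local}, \eqref{jump} and \eqref{disc} prove the lemma for distinct nodes.

\emph{Repeated nodes.} Choose tuples $Z_j\to Z$ with distinct entries, and define $v_j$ by $v_j'=h\,\omega_{Z_j}$ and $v_j(0)=v(0)$. Outside a fixed compact set, $v_j'=(\omega_{Z_j}/\omega_Z)v'$, and $\omega_{Z_j}/\omega_Z-1$ tends to zero uniformly there, with all its derivatives. Hence $\|v_j^{(k)}-v^{(k)}\|_{n-1}\to0$ for $k\ge1$, and $\|v_j-v\|_n\to0$. On such functions $\cJ$ commutes with differentiation, so $(\cL^\mu-r)v_j\to(\cL^\mu-r)v$ in $C^n_{\rm loc}$. The joint continuity of divided differences completes the proof.
\end{proof}

\section{Application}\label{sec:appl}

We return to the surplus \eqref{surplus}. For $\xi\in\R$, let $V_\xi(x)$ be the cost \eqref{cost}, with $f(x)=x^2$, of the rule $\alpha_t=\bar a\sgn(X_t-\xi)$.

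\begin{prop}\label{prop:ins}
Let $c,\beta\in\R$ and $\delta>-r/2$. Suppose that the claims have a nonincreasing density on $(0,\infty)$ and a finite moment of some order greater than two. Then the equation
\begin{equation}\label{fit}
V_\xi'(\xi)=0
\end{equation}
has exactly one solution $\xi^*\in\R$. For every initial surplus,
\[
\hat\alpha_t=\bar a\sgn(X_t-\xi^*)
\]
minimises $\E[X_\tau^2]$, where $\tau$ is an independent exponential time of rate $r$. It is the only optimal control, up to $\PP\otimes\mathrm dt$-null sets.
\end{prop}

\begin{proof}
After compensating $S$, the drift is $-\delta x$ plus a bounded function. Assumptions \ref{ass:lin} and \ref{ass:con} hold with $m=2$, with $p>2$ close to $2$, and with $\max(-\delta,0)<\kappa<r/p$. Moreover $\bar\nu_+=0$, and $\bar\nu_-(t)=\lambda\PP(C_1>t)$ is convex. Hence $\nu\in\mathcal M_2$.

For $t\le1$, the second moment of $X_t-e^{-\delta t}x$ is bounded uniformly in $x$ and in the control. Thus $V(x)\to\infty$ as $|x|\to\infty$, and $V'$ vanishes at some point $\xi^*$. The strict form of \eqref{osc}, applied to $V=R^{\hat\mu}f$, gives $(x-\xi^*)V'(x)>0$ for $x\ne\xi^*$. By \eqref{gap} and pathwise uniqueness, $\hat\alpha$ is the unique optimal control. In particular $V_{\xi^*}=V$, so $\xi^*$ solves \eqref{fit}. If $\xi$ is any solution, Theorem \ref{thm:policy}(iii) gives $V_\xi=V$, and so $\xi=\xi^*$.
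\end{proof}

The proof is unchanged if the corridor payments are replaced by any bounded Borel function of the surplus. The density assumption cannot be dropped from that more general statement. Indeed, if it fails, then Theorem \ref{thm:converse} with $n=2$, after a translation of the state, gives a bounded piecewise Lipschitz drift for which minimising $\E[X_\tau^2]$ requires three switching levels.

For $n=2$, property \eqref{osc} says that the value function is quasi-convex. We now show that this can fail in the same model when the horizon is deterministic.

\begin{prop}\label{prop:fixed}
In \eqref{surplus}, let the claims be exponential and let $\beta=2H\delta$. Put $q=\lambda\PP(C_1>H)$ and $q'=\lambda\PP(H<C_1<3H)$, and fix $T\in(1/q,1/q')$. For all sufficiently large $\delta$, the function $F_\delta(x)=\inf_\alpha\E[X_T^2]$ is not quasi-convex.
\end{prop}

\begin{proof}
Let $\pi(x)=2H\sgn(x)\one_{\{|x|>H\}}$. Let $\delta\to\infty$ along a sequence, with an arbitrary admissible control for each $\delta$. For $0\le s\le t\le T$,
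\begin{equation}\label{voc}
X_t=e^{-\delta(t-s)}X_s+\delta\int_s^te^{-\delta(t-u)}\pi(X_u)\dd u-\int_{(s,t]}e^{-\delta(t-u)}\dd S_u+E_{s,t},
\end{equation}
where, after an integration by parts,
\[
E_{s,t}=\sigma e^{-\delta(t-s)}(B_t-B_s)+\int_s^te^{-\delta(t-u)}\big\{\sigma\delta(B_t-B_u)-c-\alpha_u\big\}\dd u .
\]
By uniform continuity of Brownian paths, $\sup_{s\le t\le T}|E_{s,t}|\to0$ a.s. This supremum is at most $2\sigma\sup_{t\le T}|B_t|+(|c|+\bar a)/\delta$.

We argue pathwise. Suppose that $X_s\to y\ne\pm H$, and let $I$ be the component of $\R\setminus\{-H,H\}$ containing $y$. It also contains $\pi(y)$. Until the next claim or the exit from $I$,
\begin{equation}\label{relax}
X_t=\pi(y)+e^{-\delta(t-s)}\big(X_s-\pi(y)\big)+E_{s,t} .
\end{equation}
So for large $\delta$ there is no exit before the next claim, and $X_{t-}\to\pi(y)$ for every $t\in(s,T]$ up to the time of that claim.

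Let $Y$ be the chain on $\{-2H,0,2H\}$ which moves from $y$ to $\pi(y-C_k)$ at the $k$th claim. The claims have no atoms. Induction over the claim times therefore gives $X_T\to Y_T$ a.s. when $X_0=Y_0\in\{0,2H\}$.

Next put $s_0=T-1/q>0$ and start from $x_\delta=e^{\delta s_0}$. Almost surely there is $s\in(0,s_0)$ with no claim in $[s,s_0]$. By \eqref{voc}, $X_s=e^{\delta(s_0-s)}+O(1)$. Formula \eqref{relax} holds from time $s$ with $2H$ in place of $\pi(y)$. It shows that $X$ stays above $H$, and that $X_{t-}\to2H$ for $t>s_0$, up to the next claim. In this case $X_T$ converges a.s. to the value of the chain started from $2H$ at time $s_0$.

In all three cases, \eqref{voc} with $s=0$ bounds $|X_T|$ by a square-integrable variable that depends neither on $\delta\ge1$ nor on the control. The second moments therefore converge. Since the controls were arbitrary, so do their infima.

The chain leaves each of the states $2H$ and $0$ at rate $q$, moves from $2H$ to $0$ at rate $q'$, and never moves upwards. Hence $\PP(Y_t=0)$ equals $e^{-qt}$ if $Y_0=0$, and $q'te^{-qt}$ if $Y_0=2H$. It follows that
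\[
\frac{F_\delta(0)}{4H^2}\to1-e^{-qT},\qquad
\frac{F_\delta(2H)}{4H^2}\to1-q'Te^{-qT},\qquad
\frac{F_\delta(x_\delta)}{4H^2}\to1-\frac{q'}{qe} .
\]
The middle limit exceeds the first because $q'T<1$. It exceeds the third because $te^{-qt}$ has its strict maximum at $t=1/q<T$. Since $0<2H<x_\delta$ for large $\delta$, the function $F_\delta$ is not quasi-convex.
\end{proof}

\section{Concluding remarks}

For the discounted problem \eqref{state}--\eqref{cost}, under our standing assumptions, $n$-monotonicity of the L\'evy tails is exactly the condition under which $n$-convex costs admit optimal policies with at most $n-1$ switching points for every drift. The argument freezes the optimal drift, so it does not depend on how the control enters $b$. In particular it covers drifts $b_1(x)+b_2(x)b_3(a)$ with discontinuous $b_2$, the form singled out at the end of \cite{KBMS}, whenever they satisfy Assumption \ref{ass:con}.

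We have not treated direct costs of control, killing at ruin, degenerate volatility or state-dependent jumps. Nor do we solve the fixed-horizon problem of \cite{KBMS} with actual claims. Proposition \ref{prop:fixed} shows that a proof of quasi-convexity for that problem must use more than the shape of the claim law.

\appendix
\section{Proof of the preliminary results}\label{app}

For $k\in\{m,p\}$ and $M\ge1$ let $\rho_k(x)=(M^2+x^2)^{k/2}$. By \eqref{growth}, $\mu\rho_k'\le k(\kappa+KM^{-2})\rho_k$. Also
\[
0\le\rho_k''(x+y)\le k(k-1)M^{-2}(1+|y|)^{k-2}\rho_k(x),
\]
so Taylor's formula gives $\cL^0\rho_k\le CM^{-2}\rho_k$. Since $p\kappa<r$, we can fix $M$ and $\varepsilon_0\in(0,r)$ such that
\begin{equation}\label{lyap}
\cL^\mu\rho_k\le(r-\varepsilon_0)\rho_k\qquad\text{for }k\in\{m,p\}\text{ and every drift }\mu .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:res}]
(i) Let $\eta>0$. Since $m<p$, the function $w=v-\eta\rho_p$ attains its maximum at some point $x_0$. Suppose that $w(x_0)>0$. The function $\cJ w$ is continuous by dominated convergence. Moreover $\cJ w(x_0)\le0$, and $\mu(x)w'(x)\to0$ as $x\to x_0$. Using \eqref{lyap}, we obtain
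\[
\tfrac12\sigma^2w''\ge rw-\mu w'-\cJ w>0\quad\text{a.e. near }x_0 .
\]
Thus $w$ is strictly convex near its maximum, which is impossible. Hence $w\le0$, and we let $\eta\downarrow0$.

(ii) Uniqueness follows from (i). Let $k\in\{0,m\}$. Let $\ell=1$, or let $\ell=0$ if $\mu$ is bounded. We claim that
\begin{equation}\label{apriori}
\|v\|_k+\|v'\|_{k+\ell}+\|v''\|_{k+2\ell}\le C\|(r-\cL^\mu)v\|_k
\end{equation}
whenever the left side is finite. For $\ell=0$ the constant also depends on $\|\mu\|_0$.

The bound on $\|v\|_k$ follows from (i), by comparison with a constant or with a multiple of $\rho_m$. For $\eta,\zeta\in(0,1)$, Taylor's formula with step $\eta\jx^{-\ell}$, and a splitting of the jumps at size $\zeta$, give
\begin{align*}
\|v'\|_{k+\ell}&\le C\eta\|v''\|_{k+2\ell}+C\eta^{-1}\|v\|_k,\\
\|\cJ v\|_{k+2\ell}&\le C\|v''\|_{k+2\ell}\int_{|z|\le\zeta}z^2\nu(\mathrm dz)+C_\zeta\big(\|v\|_k+\|v'\|_{k+\ell}\big).
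\end{align*}
Solve the equation for $v''$ and insert these bounds. Choosing first $\zeta$ and then $\eta$ small proves \eqref{apriori}.

Suppose that $\mu$ is bounded. The operators $r-\theta\cL^\mu-\frac{1-\theta}2\partial_x^2$, $\theta\in[0,1]$, map the Banach space normed by the left side of \eqref{apriori}, with $\ell=0$, boundedly into the space normed by $\|\cdot\|_k$. They satisfy \eqref{apriori} uniformly in $\theta$. For $\theta=0$ the inverse is convolution with an exponential kernel. The method of continuity \cite[Theorem 5.2]{GT} gives solvability for $\theta=1$.

For general $\mu$, let $v_j$ be the solution with drift $\mu\one_{[-j,j]}$. Estimate \eqref{apriori} with $k=m$ and $\ell=1$ is uniform in $j$. So a subsequence converges in $C^1_{\rm loc}$ to a function $v$ satisfying the same bound. By dominated convergence, $\cJ v_j\to\cJ v$ pointwise. The equations then show that $v_j''$ converges a.e. and locally boundedly. Hence $v$ solves the limiting equation.

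(iii) The same compactness argument applies, and uniqueness identifies every subsequential limit.

(iv) The case $k=\ell=0$ above gives $v\in W^{2,\infty}(\R)$. Suppose that $v\in W^{j+2,\infty}(\R)$. Then $(r-\cL^\mu)v^{(j)}$ is a combination of $g^{(j)}$ and of derivatives of $v$ of order at most $j+1$, with smooth compactly supported coefficients on the latter. It is therefore Lipschitz. Since $\cJ$ commutes with translations, the difference quotients of $v^{(j)}$ solve equations with the same operator and uniformly bounded right sides. By \eqref{apriori} they are bounded in $W^{2,\infty}(\R)$. Hence $v\in W^{j+3,\infty}(\R)$, with a bound of the stated kind.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hjb}]
\emph{Closed-loop equations.} For a bounded Borel drift, Girsanov's theorem gives weak existence and uniqueness in law, starting from the driftless Lipschitz equation. Pathwise uniqueness follows by the local time argument of \cite{LeGall}. The difference $D$ of two solutions $X,X'$ is a continuous semimartingale with $\mathrm d\langle D\rangle_t\le CD_t^2\dd t$, so its local time at zero vanishes. By Tanaka's formula, $X\vee X'=X'+D^+$ is again a solution. It has the same law as $X$ and $X'$, so $X=X'$. The Yamada--Watanabe theorem \cite{Kurtz} gives a strong solution. Drifts of linear growth are handled by truncation, since Gronwall's inequality excludes explosion.

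\emph{Existence for \eqref{hjb}.} We use policy iteration. Start from $\mu_0=b(\cdot,a_\uparrow(\cdot))$. Given $\mu_j$, put $v_j=R^{\mu_j}f$. Let $\mu_{j+1}$ be $b(\cdot,a_\downarrow(\cdot))$ where $v_j'>0$, and $b(\cdot,a_\uparrow(\cdot))$ elsewhere. Then
\[
(r-\cL^{\mu_{j+1}})v_j=f+(\mu_j-\mu_{j+1})v_j'\ge f,
\]
so $v_{j+1}\le v_j$ by Lemma \ref{lem:res}(i). By Lemma \ref{lem:res}(ii), the whole sequence converges in $C^1_{\rm loc}$ to some $v\in\cW$. Moreover
\[
\mu_{j+1}v_{j+1}'=\min_a\{b(\cdot,a)v_j'\}+\mu_{j+1}(v_{j+1}'-v_j')\longrightarrow\min_a\{b(\cdot,a)v'\}
\]
locally uniformly. Passing to the limit as before shows that $v$ solves \eqref{hjb}.

\emph{Verification.} Let $v\in\cW$ be any solution of \eqref{hjb}, and take an admissible control. The continuous part of the quadratic variation of $X$ has density at least $K^{-2}$. By the occupation formula, $X$ spends zero time in null sets. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Chapter IV, Section 7]{Protter}.

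Let $\Gamma_s\ge0$ denote the bracket in \eqref{gap}, with $v$ in place of $V$. For a localising sequence $(\tau_j)$,
\[
\E\big[e^{-r(t\wedge\tau_j)}v(X_{t\wedge\tau_j})\big]-v(x)=\E\int_0^{t\wedge\tau_j}e^{-rs}\big(\Gamma_s-f(X_s)\big)\dd s .
\]
By \eqref{lyap}, $e^{-(r-\varepsilon_0)t}\rho_p(X_t)$ is a nonnegative supermartingale. Since $m<p$, the variables $v(X_{t\wedge\tau_j})$ are uniformly integrable for fixed $t$. The same bound gives $e^{-rt}\E|v(X_t)|\to0$ and $\E\int_0^\infty e^{-rs}|f(X_s)|\dd s<\infty$. Letting $j\to\infty$ and then $t\to\infty$ proves \eqref{gap} with $v$ in place of $V$.

The feedback equal to $a_\downarrow$ on $\{v'>0\}$ and to $a_\uparrow$ elsewhere makes $\Gamma$ vanish. Hence $v=V$. The same computation, with $v=R^\mu f$ and $\Gamma=0$, identifies the cost of an arbitrary Borel feedback.
\end{proof}

\end{document}
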